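\documentclass[pre]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\Av}[1]{\Bigl\langle#1\Bigr\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Mean-field theory is exact for attractive networks of identical
vertices and large mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider undirected exponential random graphs whose vertices are
identical and whose interactions are attractive, meaning that the presence
of one edge never raises the energy cost of another.  The Hamiltonian is
otherwise arbitrary and may depend in any way on the size of the network.
We prove that whenever the mean degree diverges, however slowly, the local
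field has asymptotically the same value on almost all vertex pairs, and the
network can be turned into a Bernoulli random graph, of possibly random
density, by changing a vanishing fraction of its edges.  At bounded mean
degree the local field can fluctuate, but the network is locally a tree.  At
every density the degree variance is on average at most six times the mean
degree, and when the mean degree is at least two the clustering coefficient
differs from the density by a vanishing amount.  Thus no addition of
attractive terms can repair Strauss's model of clustering.
\end{abstract}
\maketitle

\section{Introduction}
Social, biological, and technological networks are typically sparse, have
broadly distributed degrees, and contain far more triangles than chance
would produce~\cite{WS98,Newman03}.  The Bernoulli random graph, whose edges
are independent and equally likely, has neither of the last two properties.
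A long-standing aim of network theory is to obtain them from interactions
between edges.

The standard setting for such an attempt is the exponential random graph, in
which a graph $G$ on $n$ vertices has probability
\begin{equation}
P(G)=\e^{-H(G)}/Z .
\end{equation}
The best-known example is the model of Strauss~\cite{Strauss86},
$H=\theta m-\alpha t$, where $m$ and $t$ count edges and triangles and
$\alpha>0$.  Park and Newman~\cite{PN05} solved it by replacing the local
field on each edge by its average, and found that it passes from an
unclustered state to a nearly complete one with nothing realistic in
between.  They attributed the success of the approximation to the high
effective dimension of networks, suggested that it should hold for sparse
graphs too, and concluded that the Hamiltonian would need more terms to give
moderate clustering.

Their explanation makes no reference to triangles, and this raises two
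questions.  Is there a general principle that makes mean-field theory exact
for networks, whatever the form of the Hamiltonian and whatever the density?
And can any amount of further reward for structure produce clustering?

In this paper we answer both questions for attractive models, which are the
ferromagnets of network theory.  Attractiveness and the equivalence of the
vertices are by themselves enough to make mean-field theory exact, provided
the mean degree diverges, and this proviso cannot be dropped.  The result is
a theorem of de~Finetti type: every such model is, up to a vanishing
fraction of its edges, a mixture of Bernoulli graphs.  The answer to the
second question is no, even at bounded mean degree.

\section{Attractive models}
We consider simple undirected graphs on $[n]=\{1,\dots,n\}$.  For each of
the $N=\binom n2$ vertex pairs $e=ij$, let $\sigma_e$ be 1 if the edge is
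present and 0 if not.  The \textit{local field} on $e$, and the probability
that $e$ is present given the rest of the graph, are
\begin{equation}
h_e(G)=H(G-e)-H(G+e),\qquad \lambda_e(G)=\frac{1}{1+\e^{-h_e(G)}} .
\end{equation}
By an \textit{attractive model} we mean one whose Hamiltonian is finite, is
unchanged by permutations of the vertices, and has local fields that never
decrease when edges are added.  The last requirement is equivalent to the
lattice condition of Fortuin, Kasteleyn, and Ginibre~\cite{FKG71},
\begin{equation}
P(G\cup G')\,P(G\cap G')\ge P(G)\,P(G').
\label{lattice}
\end{equation}

This is a large class.  Besides a term $\theta m$ of either sign, $-H$ may
contain positive multiples of the counts of any subgraphs of any sizes,
increasing convex functions of such counts, sums of convex functions of the
degrees, and the number of components, as in the random-cluster
model~\cite{BGJ96}.  The terms and their coefficients may vary freely
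with~$n$.  In economic language, these are the logit equilibria of potential
games among identical agents for whom links are strategic
complements~\cite{Mele17}.

Much is known when $H$ is a fixed finite combination of subgraph counts,
scaled to give a dense graph.  Bhamidi, Bresler, and Sly~\cite{BBS11} showed
that edges are asymptotically independent at high temperature.  Chatterjee
and Diaconis~\cite{CD13} proved the mean-field formula for the free energy
of all attractive models of this kind, and showed that they are close to
Bernoulli graphs in the cut metric.  Radin and Yin~\cite{RY13} derived the
phase diagram.  Reinert and Ross~\cite{RR19} and Winstein~\cite{Winstein26}
showed that, away from critical points, each phase differs from a Bernoulli
graph in $O(n^{3/2})$ edges.  Winstein's work, which also finds the size of
the fluctuations of $\lambda_e$, is the closest to ours, and is sharper for
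the models it covers.

Nonlinear large deviation theory~\cite{CDe16,EG18} reaches some sparse
models, but needs bounds on the size and complexity of the gradient of~$H$.
Other results on sparse graphs concern particular families of
Hamiltonians~\cite{Jonasson99,YZ17,CoD24,LLL26}.  These methods draw on the
form or the regularity of~$H$.  We will have only symmetry and
Eq.~\eqref{lattice} to work with.

\section{Analysis}
\subsection{Mean-field solution}
Let $\rho=m/N$ and $D=2m/n$ be the density and mean degree of the graph
actually drawn.  They are random, and need not be concentrated, since phases
can coexist.  Angle brackets denote averages, and $p=\av{\sigma_e}$ is the
connectance.  Our main result is as follows.

\begin{theorem}\label{main}
For every $\delta>0$ there is a constant $L$, depending only on $\delta$,
such that the following hold for every $n$ and every attractive model on $n$
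vertices.

(a) With probability at least $1-\delta$,
\begin{equation}
\sum_e|\lambda_e(G)-\rho|\le\delta m+Ln .
\label{field}
\end{equation}

(b) One can construct, jointly with $G$, a random number $q\in[0,1]$ and a
graph $G^*$ that given $q$ is a Bernoulli graph with edge probability $q$,
so that with probability at least $1-\delta$ the number of pairs on which
the graphs differ satisfies
\begin{equation}
|G\triangle G^*|\le\delta m+Ln .
\label{edit}
\end{equation}
\end{theorem}

Both errors are therefore a vanishing fraction of $m$ when $D\to\infty$.
Since $\sum_e\rho=m$, part~(a) says that the replacement made in
Ref.~\cite{PN05} has vanishing \emph{relative} error, even at low density.

If the interactions are bounded we also get the free energy.  Let
$s(q)=-q\ln q-(1-q)\ln(1-q)$, let $\av{\cdot}_q$ be the average over the
Bernoulli graph, and put $\Psi(q)=Ns(q)-\av{H}_q$.

\begin{corollary}\label{free}
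Consider attractive models $H=\theta m-U$ in which adding an edge changes
$U$ by at most a constant independent of $n$.  Let $p_0=1/(\e^\theta+1)$,
where $\theta$ may depend on $n$, and suppose $np_0\to\infty$.  Then
\begin{equation}
\ln Z=\max_q\Psi(q)+o(Np_0)=\av{\Psi(\rho)}+o(Np_0).
\end{equation}
\end{corollary}

A small fraction of the edges could still carry hubs or many triangles, and
Theorem~\ref{main} says nothing when $D$ is bounded.  The next two results
deal with these possibilities.  Let $d_i$ be the degree of vertex $i$, let
$V=n^{-1}\sum_i(d_i-D)^2$, and let $w=\sum_i\binom{d_i}2$, so that $3t/w$ is
the clustering coefficient.  We write $X=o_P(Y)$ if $X/Y\to0$ in
probability, and $X=O_P(Y)$ if $X/Y$ is bounded in probability.

\begin{theorem}\label{degrees}
In every attractive model with $n\ge6$ we have $\av{V}\le6\av{D}$, and
$\av{V/(D+1)}$ is at most an absolute constant.
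\end{theorem}

\begin{theorem}\label{cycles}
Take any sequence of attractive models with $n\to\infty$.

(a) We have $3t-\rho w=o_P(w+n)$.  In particular, for each $\delta>0$ the
probability that $D\ge2$ and $|3t/w-\rho|>\delta$ tends to zero.

(b) If $D=O_P(1)$, then for each fixed $r$ only $o_P(n)$ vertices have a
cycle in their neighborhood of radius $r$.
\end{theorem}

The proof of Theorem~\ref{main} has three stages.  Revealing a small induced
subgraph selects a phase, within which pairs of edges are weakly correlated
(Sec.~\ref{seccov}).  Weak pair correlations then force the local field,
which depends on all the edges at once, to be nearly constant.  This is the
heart of the matter, and needs different arguments at low and high density
(Secs.~\ref{secsparse} and~\ref{secdense}).  The pieces are assembled in
Sec.~\ref{secall}.

\subsection{Correlations between edges}
\label{seccov}
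We use three standard facts about strictly positive distributions that obey
the lattice condition~\cite{FKG71,KR80}.  First, the condition survives
summing over some variables, fixing the values of some variables, and
multiplying by a positive function of one variable.  Second, increasing
functions are positively correlated (the FKG inequality).  Third, the
conditional average of an increasing function, given some of the variables,
is increasing in those variables.  Hence if $f$ and $g$ are increasing and
$\cF$ denotes the values of some of the variables, both terms on the right
of
\begin{equation}
\Cov(f,g)=\av{\Cov(f,g|\cF)}+\Cov\bigl(\av{f|\cF},\av{g|\cF}\bigr)
\label{total}
\end{equation}
are nonnegative.  In particular, conditioning reduces covariances on
average.

We also use an elementary identity.  If one more binary variable $\sigma$,
with $r=\av{\sigma|\cF}$, is revealed, the change $\Delta$ in the
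conditional average of $f$ is $\Cov(f,\sigma|\cF)(\sigma-r)/[r(1-r)]$.  Thus
\begin{equation}
\av{\,|\Delta|\mid\cF}=2|\Cov(f,\sigma|\cF)|,\qquad
\av{\Delta^2|\cF}=\frac{\Cov(f,\sigma|\cF)^2}{r(1-r)} .
\label{step}
\end{equation}

Let $G_A$ be the subgraph induced on a vertex set $A$.  Given $G_A$, the
graph induced on the remaining vertices is again an attractive model.  For
vertices $1,2,3,4$ outside $A$, define
\begin{equation}
q=\av{\sigma_{12}|G_A},\qquad c_1=\Cov(\sigma_{12},\sigma_{23}|G_A),\qquad
c_0=\Cov(\sigma_{12},\sigma_{34}|G_A),\qquad M_A=m(G_A)+n .
\end{equation}
Revealing some variables to decorrelate the others is a familiar
device~\cite{Montanari08}.  Here it is unusually effective.

\begin{lemma}\label{cov}
Let $a=|A|\le n-4$.  If $a\ge2$, then $\av{c_1}\le5p/a$ and
$\av{c_0}\le24p/a^2$.  If $a\ge4$, then for an absolute constant $C$,
\begin{equation}
\av{q/M_A}\le C/a^2,\qquad \av{c_1/M_A}\le C/a^3,\qquad
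\av{c_0/M_A}\le C/a^4 .
\label{weighted}
\end{equation}
\end{lemma}

\textit{Proof.}  Put $\alpha_1=\av{\sigma_{12}\sigma_{23}}$ and
$\alpha_0=\av{\sigma_{12}\sigma_{34}}$, so that
$\alpha_1-\alpha_0=\av{c_1-c_0}\le\av{c_1}$.  Let $\rho_A$ be the density of
$G_A$.  The average of $(\sigma_{12}-\rho_A)(\sigma_{34}-\rho_A)$ given
$G_A$ is $c_0+(q-\rho_A)^2$, and by symmetry its full average is
$\av{\rho_A^2}-\alpha_0$.  Therefore
\begin{equation}
\av{c_0}\le\av{\rho_A^2}-\alpha_0
=\frac{p-\alpha_0+2(a-2)(\alpha_1-\alpha_0)}{\binom a2}
\le\frac{4p}{a^2}+\frac{4\av{c_1}}{a}.
\label{upper}
\end{equation}
On the other hand, the edges $12$ and $34$ are correlated through the edge
$23$.  Applying Eq.~\eqref{total} given $G_A$, with $\cF=\sigma_{23}$, gives
$c_0\ge c_1^2/q$.  By the Cauchy--Schwarz inequality,
$\av{c_0}\ge\av{c_1}^2/p$.  So $u=a\av{c_1}/p$ satisfies $u^2\le4+4u$,
whence $u<5$.  Equation~\eqref{upper} then bounds $\av{c_0}$.

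For Eq.~\eqref{weighted}, split $A$ as evenly as possible into $A'$ and
$A''$.  The graph on $A'\cup\{1,2\}$ has at most $2M_{A'}$ edges, so by
symmetry among its pairs
$\av{\sigma_{12}/M_{A'}}\le2/\binom{|A'|+2}{2}$.  Since $M_A\ge M_{A'}$,
this gives the first bound.  For the other two, condition on $G_{A'}$ and
apply the first part of the lemma to the remaining model, with the set
$A''$.  Conditioning on the rest of $G_A$ only reduces the covariances on
average.  Now divide by $M_{A'}$ and average.  $\square$

\subsection{The approximation at low density}
\label{secsparse}
Let $W^{(k)}$ be the probability of the edge $12$ given all other pairs
inside $[k]$.  By Jensen's inequality, $\av{|W^{(k)}-p|}$ is nondecreasing
in~$k$.

\begin{lemma}\label{sparse}
Take a sequence of attractive models with $n\to\infty$, $p\to0$, and
$\Cov(\sigma_{12},\sigma_{23})=o(p^2)$.  For fixed $0<\epsilon<1$ and
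$k=\lfloor(1-\epsilon)n\rfloor$, we have $\av{|W^{(k)}-p|}=o(p)$.
\end{lemma}

The idea is to give one vertex the union of $K$ typical neighborhoods.  The
lattice condition makes this cheap, and it follows that the chance of the
vertex gaining a further neighbor rises by a factor of at most order $K^2$.
But if the local field fluctuated, the $K$ neighborhoods would act on that
further neighbor in nearly disjoint ways, and the factor would be
exponential in~$K$.

\textit{A tool.}  We need a form of the Hellinger process, which goes back
to Kakutani~\cite{JS03}.  For $0<a,r<1$, let
$\chi(a,r)=1-\sqrt{ar}-\sqrt{(1-a)(1-r)}$.  This increases as $a$ moves away
from $r$ in either direction.  For $a\ge r$ we have $\chi=1-\cos\omega$,
where $0\le\omega\le\pi/2$ and
$\sin\omega=(a-r)/[\sqrt{a(1-r)}+\sqrt{r(1-a)}]$.  Hence
\begin{equation}
\frac{(a-r)^2}{8a(1-r)}\le\chi(a,r)\le\frac{(a-r)^2}{a(1-r)}\qquad(a\ge r).
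\label{chi}
\end{equation}
Let $\pi$ and $Q$ be positive distributions on binary strings
$x=(x_1,\dots,x_k)$.  Put $\Lambda=Q(x)/\pi(x)$ and $\Phi=\sum_j\chi_j$,
where $\chi_j=\chi\bigl(Q(x_j=1|x_{<j}),\pi(x_j=1|x_{<j})\bigr)$.  Then for
$0<\zeta<1$,
\begin{equation}
\av{\sqrt\Lambda\,\e^\Phi}_\pi\le1,\qquad\quad
\av{(1-\Lambda)_+}_\pi\le\pi(\Phi>\zeta)+3\sqrt\zeta .
\label{hell}
\end{equation}
To see this, let $\Lambda_j$ be the likelihood ratio of the first $j$ bits.
Under $\pi$, the ratio $\sqrt{\Lambda_j}/\prod_{i\le j}(1-\chi_i)$ is a
martingale of mean one, which gives the first inequality.  Since $\chi_j$ is
known before $x_j$ is revealed, we may stop at the last index $J$ with
$\sum_{i\le J}\chi_i\le\zeta$.  Then $\av{\sqrt{\Lambda_J}}\ge1-\zeta$ and
$\av{\Lambda_J}=1$, so $\av{(1-\sqrt{\Lambda_J})^2}\le2\zeta$ and
$\av{(1-\Lambda_J)_+}\le2\sqrt{2\zeta}$.  As $\Lambda=\Lambda_J$ when
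$\Phi\le\zeta$, the second inequality follows.

\textit{Proof of Lemma~\ref{sparse}.}  Suppose instead that
$\av{|W^{(k)}-p|}\ge\delta p$ along a subsequence, for a fixed $\delta>0$.
The same then holds for all larger $k$, and we will choose a convenient one.

For any $k\le n-2$, write $\Gamma=G_{[k]}$.  Let $x$ and $y$ be the strings
of edge variables joining vertices $k+1$ and $n$, respectively, to $[k]$,
and let $b=\sigma_{k+1,n}$.  The following objects all depend on $\Gamma$,
which we suppress.  Let $\pi$ be the law of $x$, which is also that of $y$,
and let $P_y$ be the law of $x$ given $y$.  Put
\begin{equation}
\beta(y)=\av{b|\Gamma,y},\qquad W(x,y)=\av{b|\Gamma,x,y},\qquad
Q_y(x)=P_y(x)\,\frac{p+W(x,y)}{p+\beta(y)} .
\label{Qdef}
\end{equation}
Thus $W$ has the distribution of $W^{(k+2)}$, and $Q_y$ is the law of $x$
given $y$ after $P(G)$ is reweighted by the factor $p+b$.  By symmetry,
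$\av{b|\Gamma,x}=\beta(x)$.  If $k\le n-3$, both $b$ and $\sigma_{k+2,n}$
have conditional mean $\beta(y)$ given $\Gamma$ and $y$, so
Eq.~\eqref{total} gives
\begin{equation}
\av{(\beta-p)^2}\le\Cov(\sigma_{12},\sigma_{23})=o(p^2).
\label{beta}
\end{equation}

\textit{Step 1: a vertex with $K$ neighborhoods.}  Fix an integer $K\ge2$.
Let $S_k$ be the entropy of $x$ given $\Gamma$, and $I_k$ the mutual
information of $x$ and $y$ given $\Gamma$.  The triple $(x,y,b)$ has
conditional entropy $S_k+S_{k+1}$, so $I_k\le S_k-S_{k+1}+s(p)$.  Since
$S_0=0$, we get $\sum_kI_k\le ns(p)$.  Hence $I_k\le\sqrt{s(p)}=o(1)$ for
all but $o(n)$ values of $k$.  Choose one such value $\ell$ with
$(1-\epsilon/2)n\le\ell\le n-2$.

Draw $G_{[\ell]}$ from the model, and let $\pi'$ be the conditional law of
the edges from vertex $n$ to $[\ell]$.  Draw $z^1,\dots,z^K$ independently
from $\pi'$, and attach vertex $n$ by their union $z$.  Call the result the
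\textit{trial graph}.  By Eq.~\eqref{lattice},
$\pi'(z)\ge\prod_i\pi'(z^i)$.  At most $2^{K|z|}$ sequences have union $z$,
so the probability of obtaining $z$ is at most $2^{K|z|}\pi'(z)$.  The
relative entropy of the trial graph, with respect to the true law of the
graph on $[\ell]\cup\{n\}$, is therefore at most $K\av{|z|}\ln2\le K^2np$.

For $k<\ell$, let $y^i$ and $Y$ be the restrictions of $z^i$ and $z$ to
$[k]$.  Each triple $(\Gamma,x,y^i)$ has the true law of $(\Gamma,x,y)$.
Let $R_k$ be the mean relative entropy of the trial law of $(x,b)$ given
$(\Gamma,Y)$, with respect to the true law given $\Gamma$ and $y=Y$.  Let
$I'_k$ be the mutual information of $x$ and $(z^1,\dots,z^K)$ given
$\Gamma$.  The chain rule gives
\begin{equation}
\sum_{k<\ell}R_k\le K^2np,\qquad \sum_{k<\ell}I'_k\le Kn\,s(p).
\end{equation}
At most $\epsilon n/4$ values of $k$ have $R_k>4K^2p/\epsilon$.  We can
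therefore fix $k$ with $(1-\epsilon)n\le k<\ell$ such that
\begin{equation}
I_k=o(1),\qquad I'_k=o(1),\qquad R_k\le4K^2p/\epsilon=o(1).
\end{equation}

Say that two laws are close if their total variation distance tends to zero.
Pinsker's inequality gives the first two of the following consequences.

(i) The law of $(\Gamma,x,y^1,y^2)$ is close to that in which $x,y^1,y^2$
are independent draws from $\pi$ given $\Gamma$.  Indeed, $I_\ell=o(1)$ lets
us replace $z^1,z^2$ by the edges from two actual vertices outside $[\ell]$.
Their restrictions to $[k]$ are nearly independent given $\Gamma$ because
$I_k=o(1)$.  Finally, $x$ is nearly independent of $(y^1,y^2)$ given
$\Gamma$ because $I'_k=o(1)$.

(ii) The law of $(\Gamma,Y,x)$ is close to that in which $x$ is drawn from
$\pi$ given $(\Gamma,Y)$, by $I'_k=o(1)$.  It is also close to that in which
$x$ is drawn from $P_Y$, by $R_k=o(1)$.  Hence $P_Y(x)/\pi(x)\to1$ in
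probability.  Likewise $P_{y^i}(x)/\pi(x)\to1$, by $I_k=o(1)$.

(iii) Let $\beta'$ be the trial probability that $b=1$ given $(\Gamma,Y)$.
Then $\av{\beta'}\le Kp$.  Relative entropy dominates squared Hellinger
distance, so $\av{(\sqrt{\beta(Y)}-\sqrt{\beta'})^2}\le R_k$.  It follows
that
\begin{equation}
\av{1+\beta(Y)/p}\le1+2K+2R_k/p\le11K^2/\epsilon .
\label{cheap}
\end{equation}

By (i) and (ii), we may pass between the constructed law and the independent
ones at a cost of $o(1)$ in any probability, and we do so freely.  Write
$\Lambda(y)$ and $\Phi(y)$ for the quantities in Eq.~\eqref{hell} with
$Q=Q_y$.

\textit{Step 2: each neighborhood has an effect.}  By (ii) and
Eqs.~\eqref{Qdef} and~\eqref{beta},
$\Lambda(y^i)=[1+o_P(1)]\,[p+W(x,y^i)]/(2p)$.  Since $\av{W}=p$, our
supposition gives $\av{(p-W)_+}\ge\delta p/2$, and so
$\av{(1-\Lambda(y^i))_+}\ge\delta/4-o(1)$.  Put $\zeta=(\delta/24)^2$ and
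$\eta=\delta/20$, neither of which depends on $K$.  The second inequality
of~\eqref{hell} shows that $\Phi(y^i)>\zeta$ with probability at least
$2\eta$ for large $n$.  The fraction of indices $i$ for which this happens
has mean at least $2\eta$, so it is at least $\eta$ with probability at
least $\eta$.  Thus
\begin{equation}
P\Bigl(\sum_i\Phi(y^i)\ge\eta\zeta K\Bigr)\ge\eta .
\label{many}
\end{equation}

\textit{Step 3: the effects add.}  We show next that
\begin{equation}
\Phi(Y)\ge\sum_i\Phi(y^i)-o_P(1).
\label{add}
\end{equation}
Let $r_j$, $r_j(y)$, and $a_j(y)$ be the probabilities that $x_j=1$ given
$x_{<j}$ under $\pi$, $P_y$, and $Q_y$.  The reweighted distribution obeys
the lattice condition, so $a_j(y)$ is increasing in $y$.  Moreover,
\begin{equation}
0\le a_j(y)-r_j(y)
=\frac{\Cov(b,x_j|\Gamma,y,x_{<j})}{p+\av{b|\Gamma,y,x_{<j}}}
\le\kappa_j(y)\equiv\frac{\Cov(b,x_j|\Gamma,y,x_{<j})}{p}.
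\end{equation}
Define $g_j(y)=\chi(\max\{a_j(y),r_j\},r_j)$, which is increasing in $y$,
and $\xi_j(y)=\chi(r_j(y),r_j)$.

The $\xi_j$ are negligible.  For $Q=P_{y^i}$, the first inequality
of~\eqref{hell} reads
$\av{\sqrt\Lambda(\e^\Phi-1)}\le1-\av{\sqrt\Lambda}$, and $\Lambda\to1$ in
probability by (ii).  Hence $\sum_j\xi_j(y^i)=o_P(1)$.  We also have
\begin{equation}
\chi(a_j(y),r_j)\le g_j(y)+\xi_j(y),\qquad
g_j(y)\le32\,\xi_j(y)+\frac{4\kappa_j(y)^2}{r_j(1-r_j)} .
\label{gbounds}
\end{equation}
The first bound holds because $a_j(y)\ge r_j(y)$.  For the second we may
assume $a_j(y)>r_j$.  If $a_j(y)-r_j\le2\kappa_j(y)$, use the upper bound in
Eq.~\eqref{chi}.  Otherwise $r_j(y)$ lies between $\frac12[a_j(y)+r_j]$ and
$a_j(y)$, and Eq.~\eqref{chi} gives $g_j(y)\le32\,\xi_j(y)$.

The crucial point is that different neighborhoods act on different bits
of~$x$:
\begin{equation}
\sum_j\frac{\kappa_j(y^1)\,\kappa_j(y^2)}{r_j(1-r_j)}=o_P(1).
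\label{disjoint}
\end{equation}
To prove this, use (i) to take $x,y^1,y^2$ independent given $\Gamma$.  Let
$\phi_j(y)=P_y(x_{<j})/\pi(x_{<j})$.  By Bayes's rule, $\pi(y)\phi_j(y)$ is
the true law of $y$ given $\Gamma$ and $x_{<j}$.  Equation~\eqref{total}
therefore gives
\begin{equation}
0\le\sum_y\pi(y)\phi_j(y)\kappa_j(y)\le\Cov(b,x_j|\Gamma,x_{<j})/p .
\end{equation}
Squaring, summing over $j$, and averaging, we find
\begin{equation}
\Av{\sum_j\frac{\phi_j(y^1)\kappa_j(y^1)\,\phi_j(y^2)\kappa_j(y^2)}
{r_j(1-r_j)}}
\le\frac1{p^2}\Av{\sum_j\frac{\Cov(b,x_j|\Gamma,x_{<j})^2}{r_j(1-r_j)}}
\le\frac{\Var\beta}{p^2}=o(1).
\end{equation}
The second inequality holds because, by Eq.~\eqref{step}, the terms are the
mean squared increments of the martingale $\av{b|\Gamma,x_{\le j}}$, which
ends at $\beta(x)$.  Now $\phi_j(y^i)$ is a positive martingale of mean one
whose final value $P_{y^i}(x)/\pi(x)$ tends to 1 in probability, hence in
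mean.  By Doob's maximal inequality, $\min_j\phi_j(y^i)\ge\frac12$ with
probability tending to one.  This proves Eq.~\eqref{disjoint}.

Equations~\eqref{gbounds} and~\eqref{disjoint} give
$\sum_j\min\{g_j(y^i),g_j(y^{i'})\}=o_P(1)$ for $i\ne i'$.  Since $Y$
contains every $y^i$,
\begin{equation}
\Phi(Y)\ge\sum_j\max_ig_j(y^i)
\ge\sum_i\sum_jg_j(y^i)-\sum_{i<i'}\sum_j\min\{g_j(y^i),g_j(y^{i'})\}.
\end{equation}
With the first bound in Eq.~\eqref{gbounds}, this proves Eq.~\eqref{add}.

\textit{Step 4: the contradiction.}  By (ii) and Eq.~\eqref{Qdef},
$\Lambda(Y)\ge[1-o_P(1)]/[1+\beta(Y)/p]$.  Equation~\eqref{cheap} and
Markov's inequality then give $\Lambda(Y)\ge\epsilon\eta/(23K^2)$ with
probability at least $1-\eta/2-o(1)$.  Combining this with
Eqs.~\eqref{many} and~\eqref{add}, we have
\begin{equation}
\sqrt{\Lambda(Y)}\,\e^{\Phi(Y)}\ge
\frac{\sqrt{\epsilon\eta/23}}{K}\,\e^{\eta\zeta K-1}
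\end{equation}
with probability at least $\eta/2-o(1)$.  By (ii) this remains true when $x$
is drawn from $\pi$ given $(\Gamma,Y)$, and then the left side has mean at
most one by Eq.~\eqref{hell}.  For sufficiently large fixed $K$ this is
impossible.  $\square$

\subsection{The approximation at high density}
\label{secdense}
A dense graph has no room for $K$ separate neighborhoods.  We use instead
the influence inequality of Graham and Grimmett (Ref.~\cite{GG11},
Theorem~5.1 and Eq.~(5.4)), which extends that of Kahn, Kalai, and
Linial~\cite{KKL88}.  For a positive distribution that obeys the lattice
condition and whose variables $\sigma_f$ all have mean $p$, it says that
every nontrivial increasing event $E$ satisfies
\begin{equation}
\sum_f\Cov(1_E,\sigma_f)\ge c\,p(1-p)\Var(1_E)\,
\ln\frac{p(1-p)}{2\max_f\Cov(1_E,\sigma_f)},
\label{gg}
\end{equation}
where $c>0$ is an absolute constant.

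\begin{lemma}\label{dense}
Take a sequence of attractive models with $n\to\infty$ in which $p$ tends to
a positive limit and $\sum_{f\ne12}\Cov(\sigma_{12},\sigma_f)=O(1)$.  Then
$\av{|\lambda_{12}-p|}\to0$, and hence $\av{|W^{(k)}-p|}\to0$ uniformly
in~$k$.
\end{lemma}

\textit{Proof.}  If $p\to1$, use $\av{|\lambda_{12}-p|}\le2(1-p)$.
Otherwise consider the increasing events $E_u=\{\lambda_{12}>u\}$ under the
marginal law of the pairs other than $12$.  Let $J_u$ be the left side of
Eq.~\eqref{gg} for $E_u$.  Then
$\int_0^1J_u\,du=\sum_{f\ne12}\Cov(\sigma_{12},\sigma_f)=O(1)$.  By symmetry
each term of $J_u$ occurs at least $n$ times, so none exceeds $J_u/n$.  If
$J_u\le\sqrt n$, Eq.~\eqref{gg} gives $\Var(1_{E_u})=O(J_u/\ln n)$, and if
$J_u>\sqrt n$ this bound is trivial.  With $\lambda'$ an independent copy of
$\lambda_{12}$,
\begin{equation}
\av{|\lambda_{12}-p|}\le\av{|\lambda_{12}-\lambda'|}
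=2\int_0^1\Var(1_{E_u})\,du=O(1/\ln n).\qquad\square
\end{equation}

\subsection{Arbitrary density}
\label{secall}
\textit{Proof of Theorem~\ref{main}.}  If the theorem failed for some
$\delta<1$, there would be a sequence of counterexamples with $L\to\infty$.
Necessarily $n\to\infty$, since both errors are at most $N$.  Put $M=m+Ln$
and fix a small $\epsilon>0$.  Call a quantity \textit{small} if its ratio
to $M$ is at most $o_P(1)$ plus a nonnegative variable of mean
$O(\epsilon)$, with an absolute implied constant.  It suffices to show that
the left sides of Eqs.~\eqref{field} and~\eqref{edit} are small, since
Markov's inequality then gives a contradiction when $\epsilon\ll\delta^2$.

Take disjoint vertex sets $S$ and $T$ with $|S|=\lceil\epsilon n\rceil$ and
$|T|=\lfloor(1-\epsilon)(n-|S|)\rfloor$.  For large $n$ the number $N_T$ of
pairs inside $T$ is at least $(1-5\epsilon)N$.  Define $q,c_1,c_0$ with
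$A=S$.  For $e\subset T$, let $W_e$ be the probability of $e$ given $G_S$
and the rest of $G_T$.

Let $\nu=[m(G_S)+Ln]/n^2\le M/n^2$.  By Eq.~\eqref{weighted}, the ratios
$q/\nu$, $nc_1/\nu$, and $n^2c_0/\nu$ are $O_P(1)$.  We claim that
$\av{\,|W_e-q|\mid G_S}=o(\nu)$, uniformly over values of $G_S$ for which
these ratios are below any given constant.  If not, take a sequence of such
values along which this average exceeds a fixed multiple of $\nu$ and $q$
converges.  The average is at most $2q$, so $q$ and $\nu$ are of the same
order.  Then $nq\to\infty$, $c_1=O(q/n)=o(q^2)$, and $c_0=O(q/n^2)$.  The
conditional model on the complement of $S$ now contradicts
Lemma~\ref{sparse} if $q\to0$, and Lemma~\ref{dense} otherwise.  This proves
the claim, and so
\begin{equation}
\sum_{e\subset T}|W_e-q|=o_P(M).
\label{inside}
\end{equation}

We construct $G^*$ by the usual sequential coupling.  Given $G_S$, generate
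the pairs of $T$ one at a time, using a single uniform random number for
each.  The number decides the edge in $G$ according to its probability given
the past, and the edge in $G^*$ according to the probability $q$.  By
Jensen's inequality the chance of a disagreement is at most
$\av{\,|W_e-q|\mid G_S}$, so $|G_T\triangle G^*_T|=o_P(M)$.  Complete $G$
from its conditional law, and $G^*$ with independent edges of
probability~$q$.

Since $qN=O_P(M)$, Chebyshev's inequality gives $m(G^*_T)=qN_T+o_P(M)$, and
the same follows for $m(G_T)$.  By symmetry,
$\av{[m-m(G_T)]/M}\le5\epsilon$.  Also $m-\rho N_T\le5\epsilon m$.  Hence
$N|q-\rho|$ is small.  The number of edges of $G^*$ not inside $T$ is at
most $5\epsilon qN+o_P(M)$, which is then small too.  So $|G\triangle G^*|$
is small, as required for~(b).

For (a), the pairs not inside $T$ make a small contribution, because
$\lambda_e$ and $m-\sigma_e$ do not depend on $\sigma_e$, and thus
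\begin{equation}
\av{\lambda_e/M}\le\Av{\frac{\lambda_e}{m-\sigma_e+n}}
=\Av{\frac{\sigma_e}{m-1+n}}\le\frac1N .
\end{equation}
For $e\subset T$, pass from $W_e$ to $\lambda_e$ by revealing the remaining
pairs $f$ one at a time.  For each $f$ choose $A\subset T$ of size
$\lceil n/2\rceil$, disjoint from $e$ and $f$.  The graph $G_A$ is already
known, and $M\ge M_A$.  By Eqs.~\eqref{step} and~\eqref{total}, the change
$\Delta_f$ in the probability of $e$ satisfies
\begin{equation}
\av{|\Delta_f|/M}\le2\av{\Cov(\sigma_e,\sigma_f|G_A)/M_A}.
\end{equation}
By Eq.~\eqref{weighted} this is $O(n^{-3})$ for the $O(\epsilon n)$ pairs
$f$ that meet $e$, and $O(n^{-4})$ for the $O(\epsilon n^2)$ others.  Hence
$\sum_{e\subset T}|\lambda_e-W_e|$ is small.  Together with
Eq.~\eqref{inside} and the bound on $N|q-\rho|$, this proves~(a).  $\square$

\textit{Proof of Corollary~\ref{free}.}  Let $B$ bound the changes in $U$,
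and put $u(q)=\av{U}_q$.  Then $|u'(q)|\le BN$, and by the Efron--Stein
inequality $U$ has variance at most $B^2Nq$ in the Bernoulli graph.  Since
$\lambda_e\le\e^Bp_0$, the ratio $m/(Np_0)$ has bounded second moment.
Theorem~\ref{main}(b), with $\delta\to0$ slowly, gives
$|G\triangle G^*|=o_P(Np_0)$.  By Chebyshev's inequality it follows that
$q=O_P(p_0)$, that $q-\rho=o_P(p_0)$, and that $U(G)-u(\rho)=o_P(Np_0)$.
The last estimate also holds in mean, because $|U(G)-u(\rho)|\le2Bm$.

Now $\ln Z$ is the entropy of $G$ minus $\av{H}$, and the entropy is at most
$\ln(N+1)+N\av{s(\rho)}$.  So
$\ln Z\le\av{\Psi(\rho)}+o(Np_0)\le\max_q\Psi(q)+o(Np_0)$.  The Gibbs
variational principle gives $\max_q\Psi(q)\le\ln Z$.  $\square$

\subsection{Degrees, triangles, and cycles}
\textit{Proof of Theorem~\ref{degrees}.}  We have
$V=n^{-2}\sum_{i<j}(d_i-d_j)^2$ and
$d_1-d_2=\sum_{i>2}(\sigma_{1i}-\sigma_{2i})$.  In the notation of
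Lemma~\ref{cov},
\begin{equation}
\av{V}=\frac{(n-1)(n-2)}{n}\bigl[p-\alpha_1+(n-3)(\alpha_1-\alpha_0)\bigr].
\end{equation}
The lemma with $a=n-4$ gives $\alpha_1-\alpha_0\le5p/(n-4)$.  For $n\ge6$ we
have $(n-2)(n-3)\le n(n-4)$, so $\av{V}\le6(n-1)p=6\av{D}$.

For the second statement we may take $n\ge10$.  Split $\{3,\dots,n\}$ into
nearly equal halves.  The part of $d_1-d_2$ that comes from one half has
mean square at most $2nq+2n^2c_1$ given the graph on the other half $A$.
Since $D+1\ge M_A/n$, Eq.~\eqref{weighted} bounds $\av{(d_1-d_2)^2/(D+1)}$
by an absolute constant.  $\square$

For Theorem~\ref{cycles} we need one more estimate.  It says that if some
pattern $F$ strongly encouraged a further edge, then cloning the ends of
that edge would produce a dense graph too cheaply.

Fix $k\ge3$.  Form a graph $\widetilde G$ with $\widetilde m$ edges by
keeping each edge of $G$ independently with probability $\tau$, and let $B$
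be its set of isolated vertices.  Write $\widetilde P$ for probabilities
given $\widetilde G$.  This conditioning fixes some edges and multiplies
$P(G)$ by $(1-\tau)^m$, so under $\widetilde P$ the graph $G_B$ is an
attractive model.

\begin{lemma}\label{clone}
With probability $1-o(1)$, either $\widetilde m>n/4$ or the following holds.
For every graph $F$ on at most $k$ vertices of $B$, and any two of its
vertices $u,v$ that are not adjacent in $F$,
\begin{equation}
\widetilde P(F+uv\subset G)\le
\frac{C_k\ln n}{\tau n}\,\widetilde P(F\subset G)+n^{-k},
\label{closing}
\end{equation}
where $C_k$ depends only on $k$.
\end{lemma}

\textit{Proof.}  Let $j=\lceil n\ln n\rceil$.  Given $G$, the average of
$\binom{m-\widetilde m}{j}/\binom{\widetilde m+j}{j}$ is
$\sum_{i\ge0}\binom{m}{i+j}\tau^i(1-\tau)^{m-i}\le\tau^{-j}$.  By Markov's
inequality, outside an event of probability $2^{-j}$, the condition
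$\widetilde m\le n/4$ implies
\begin{equation}
\Av{\binom{m(G_B)}{j}\Bigm|\widetilde G}
\le\Bigl(\frac2\tau\Bigr)^j\binom{\widetilde m+j}{j}
\le\Bigl(\frac8\tau\Bigr)^j .
\label{moment}
\end{equation}
It also implies $|B|\ge n/2$.  If the connectance in $B$ is below $n^{-k}$
there is nothing to prove.  Otherwise let
$\gamma=\widetilde P(uv\in G\,|\,F\subset G)$.  Replace each of $u$ and $v$
by $n'=\lfloor n/5\rfloor$ copies with the same neighbors, obtaining a graph
$F^*$ inside $B$ with at most $kn$ edges.  The FKG inequality gives
$\widetilde P(F^*\subset G)\ge n^{-k^2n}\ge\e^{-k^2j}$.  Given
$F^*\subset G$, each of the $n'^2$ pairs joining a copy of $u$ to a copy of
$v$ is present with probability at least $\gamma$, by symmetry and
monotonicity.  Any $j$ of them are present with probability at least
$\gamma^j$, by the FKG inequality again.  So the left side of
Eq.~\eqref{moment} is at least $\e^{-k^2j}(n'^2\gamma/j)^j$, and
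$\gamma\le8\e^{k^2}j/(\tau n'^2)$.  $\square$

We transfer counts from $G_B$ to $G$ as follows.  Given $G$, a cycle of
length at most $k$ whose vertices have degrees at most $\Delta$ lies in $B$
with probability at least $\psi=(1-\tau)^{k\Delta}$.  So with probability at
least $\psi/2$, at least a fraction $\psi/2$ of all such cycles lie in $B$.
When $\psi$ is bounded below, a bound in probability on their number in
$G_B$ thus gives one of the same order in~$G$.

\textit{Proof of Theorem~\ref{cycles}.}  We begin with (b).  Work on the
event $D\le L$, with $L\ge1$ fixed, and take $k=2r+1$ and $\tau=1/(4L)$.
Then $\widetilde m\le n/4$ except with probability $o(1)$.  Iterating
Eq.~\eqref{closing} shows that $G_B$ has $O_P(\ln^kn)$ cycles of length at
most $k$.  For fixed $\Delta$, the same bound holds for such cycles of $G$
with all degrees at most $\Delta$.  Mark their vertices, and also the at
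most $Ln/\Delta$ vertices of larger degree.  A neighborhood of radius $r$
that contains a cycle contains one of length at most $k$, and hence a marked
vertex.  By Theorem~\ref{degrees}, $\sum_id_i^2=O_P(n)$, so by the
Cauchy--Schwarz inequality any $\eta n$ vertices have $O_P(\sqrt\eta\,n)$
neighbors.  Applying this $r$ times and letting $\Delta\to\infty$
proves~(b).

For (a), fix a small $\eta$ and a large $L$, and consider three cases.

If $\rho\ge\eta$, Theorem~\ref{main}(b) places $G$ within $o_P(n^2)$ edges
of a Bernoulli graph.  Hence $3t-\rho w=o_P(n^3)=o_P(w)$.

For the other cases, divide the vertices into four nearly equal parts.
Every triangle avoids one of them, so it is enough to count the triangles
that avoid a given part $A$.  The function
$\sigma_{12}+\sigma_{23}-\sigma_{12}\sigma_{23}$ is increasing, so given
$G_A$ the FKG inequality bounds the covariance of $\sigma_{12}\sigma_{23}$
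and $\sigma_{13}$ by $2c_1$.  A triangle therefore has conditional
probability at most $q^3+3c_1$, and Eq.~\eqref{weighted} gives
\begin{equation}
t=O_P(D^3+m+n).
\end{equation}
By convexity, $w\ge nD^2/4\ge n$ when $D\ge2$.  So if $D>L$ and $\rho<\eta$,
we have $|3t/w-\rho|=O_P(\eta+1/L)$, uniformly in $\eta$ and $L$.

Finally, if $D\le L$, Eq.~\eqref{weighted} gives $q=O_P(1/n)$ and
$c_1=O_P(1/n^2)$.  After conditioning on $G_A$, it suffices to treat
attractive models with $\av{m}=O(n)$ and $\av{w}=O(n)$.  Their largest
degree is $O_P(\sqrt n)$.  Apply Lemma~\ref{clone} with $k=3$,
$\tau=n^{-1/2}$, and $F$ a path of two edges.  Summing over such paths shows
that $G_B$ has $O_P(\sqrt n\ln n)$ triangles.  The transfer argument gives
the same bound in $G$, so $t=o_P(n)$, while $\rho w=o(w)$.

Letting $\eta\to0$ and $L\to\infty$ completes the proof.  $\square$

\section{Discussion}
Theorem~\ref{main} confirms, for attractive interactions, the intuition of
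Park and Newman that mean-field theory works because of the way the edges of
a network are arranged, and not because of anything special to triangles.
It also shows how far into the sparse regime the intuition extends.  Take
$H=m\ln n-I$, where $I$ is the number of isolated vertices.  This model is
attractive, and lies stochastically between two Bernoulli graphs of constant
mean degree, so positive fractions of its vertices are isolated and
nonisolated.  Then $n\lambda_e$ is close to $\e^{-2}$ on a positive fraction
of the pairs and close to 1 on another.  The term $Ln$ in
Eq.~\eqref{field} therefore cannot be replaced by $o(n)$.

The other hypotheses matter as well.  The lattice condition cannot be
weakened to the FKG inequality alone.  A union of independently placed
triangles~\cite{BJR11} satisfies that inequality, yet it is clustered at
bounded mean degree, and it stays far from any Bernoulli graph when the mean
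degree grows slowly.  Nor do the results hold for directed graphs.  If each
vertex independently chooses its own probability for outgoing edges, the
model is symmetric and obeys the lattice condition, but its out-degrees can
be very broadly distributed.

For modeling, the consequence is that Strauss's Hamiltonian cannot be
rescued by rewarding more kinds of subgraph or by rescaling the rewards
with~$n$.  An undirected equilibrium model with realistic clustering or
broad degrees must either distinguish among its vertices or contain
repulsion, in the sense that some edge makes some other edge less
favorable.  The saturating terms used in social network
analysis~\cite{SPRH06} are repulsive in this sense, as is the reward for
vertices in triangles that gives a sparse clustered model in
Ref.~\cite{CHH24}.  Our results show that this feature is unavoidable.

There are several things we have not done.  The proof gives no explicit
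dependence of $L$ on $\delta$, and we have established the free energy
formula only for bounded interactions.  We say nothing about Strauss's model
with $\alpha<0$, where mean-field theory can fail~\cite{CD13}.  Ensembles
with a fixed number of edges, and metastable states such as the perturbative
phase of Burda \textit{et al.}~\cite{BJK04}, also lie outside our
hypotheses.

\section{Conclusions}
We have shown that an undirected network of identical vertices with
attractive interactions and diverging mean degree is, up to a vanishing
fraction of its edges, a mixture of Bernoulli random graphs, and that its
local fields are those of mean-field theory.  No assumption is needed on the
form, strength, or scaling of the Hamiltonian.  At bounded mean degree such
networks can be richer, but they remain locally treelike with bounded degree
variance.  It would be interesting to know which random trees can arise in
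that limit, and how little repulsion suffices to escape these conclusions.

\begin{thebibliography}{99}
\bibitem{WS98} D. J. Watts and S. H. Strogatz, Nature \textbf{393}, 440
(1998).
\bibitem{Newman03} M. E. J. Newman, SIAM Review \textbf{45}, 167 (2003).
\bibitem{Strauss86} D. Strauss, SIAM Review \textbf{28}, 513 (1986).
\bibitem{PN05} J. Park and M. E. J. Newman, Phys. Rev. E \textbf{72}, 026136
(2005); arXiv:cond-mat/0412579.
\bibitem{FKG71} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun.
Math. Phys. \textbf{22}, 89 (1971).
\bibitem{BGJ96} B. Bollob\'as, G. Grimmett, and S. Janson, Probab. Theory
Relat. Fields \textbf{104}, 283 (1996).
\bibitem{Mele17} A. Mele, Econometrica \textbf{85}, 825 (2017).
\bibitem{BBS11} S. Bhamidi, G. Bresler, and A. Sly, Ann. Appl. Probab.
\textbf{21}, 2146 (2011).
\bibitem{CD13} S. Chatterjee and P. Diaconis, Ann. Statist. \textbf{41},
2428 (2013).
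\bibitem{RY13} C. Radin and M. Yin, Ann. Appl. Probab. \textbf{23}, 2458
(2013).
\bibitem{RR19} G. Reinert and N. Ross, Ann. Appl. Probab. \textbf{29}, 3201
(2019).
\bibitem{Winstein26} V. Winstein, \textit{Wasserstein distances between
ERGMs and Erd\H{o}s--R\'enyi models}, arXiv:2601.14170.
\bibitem{CDe16} S. Chatterjee and A. Dembo, Adv. Math. \textbf{299}, 396
(2016).
\bibitem{EG18} R. Eldan and R. Gross, Ann. Appl. Probab. \textbf{28}, 3698
(2018).
\bibitem{Jonasson99} J. Jonasson, J. Appl. Probab. \textbf{36}, 852 (1999).
\bibitem{YZ17} M. Yin and L. Zhu, \textit{Asymptotics for sparse exponential
random graph models}, arXiv:1411.4722.
\bibitem{CoD24} N. A. Cook and A. Dembo, \textit{Typical structure of sparse
exponential random graph models}, arXiv:2208.06397.
\bibitem{LLL26} H.-L. Liu, S.-H. Liu, and D. Lu, \textit{Large deviations
and fluctuations in the sparse edge--two-star--triangle exponential random
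graph model}, arXiv:2612.21916.
\bibitem{KR80} S. Karlin and Y. Rinott, J. Multivariate Anal. \textbf{10},
467 (1980).
\bibitem{Montanari08} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385
(2008).
\bibitem{JS03} J. Jacod and A. N. Shiryaev, \textit{Limit Theorems for
Stochastic Processes}, 2nd ed. (Springer, Berlin, 2003), Chaps. IV and V.
\bibitem{GG11} B. Graham and G. Grimmett, Ann. Appl. Probab. \textbf{21},
240 (2011).
\bibitem{KKL88} J. Kahn, G. Kalai, and N. Linial, in \textit{Proceedings of
the 29th Annual Symposium on Foundations of Computer Science} (IEEE, 1988),
pp. 68--80.
\bibitem{BJR11} B. Bollob\'as, S. Janson, and O. Riordan, Random Struct.
Algorithms \textbf{38}, 269 (2011).
\bibitem{SPRH06} T. A. B. Snijders, P. E. Pattison, G. L. Robins, and M. S.
Handcock, Sociol. Methodol. \textbf{36}, 99 (2006).
\bibitem{CHH24} S. Chakraborty, R. van der Hofstad, and F. den Hollander,
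\textit{Tame sparse exponential random graphs}, arXiv:2406.17390.
\bibitem{BJK04} Z. Burda, J. Jurkiewicz, and A. Krzywicki, Phys. Rev. E
\textbf{69}, 026106 (2004).
\end{thebibliography}
\end{document}
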